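# Huber-energy quantization in any dimension: the optimal error for log-concave laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a log-concave probability law on a Hilbert space can be approximated by $Q$ Dirac masses in the energy distance of exponent $r\in\,]0,2[$. Up to factors that depend only on $r$, the smallest squared distance is $\theta_Q^{r/2}/Q$, where $\theta_Q$ is an explicit function of $Q$ and of the covariance eigenvalues. The formula holds for every $Q$, in finite or infinite dimension, and for every Huber parameter $a\le\sqrt{\theta_Q}$. Positive weights attain it, and signed weights cannot improve on it. Uniform weights also attain it unless the law is nearly one-dimensional. The upper bound does not need log-concavity, so Gaussian laws are the hardest to quantize for a given covariance. For the Wiener measure on $L^2[0,1]$, the optimal energy distance ($r=1$) has order $(Q\log Q)^{-1/2}$. The lower bound uses the solution of Bourgain's slicing problem, and implies it in turn.

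## 1 Introduction

### 1.1 Motivation

Turinici [1] compresses a measure $\mu$ by minimizing its Huber-energy distance to a sum of $Q$ Dirac masses. He proves that minimizers exist and computes the error of i.i.d. points, whose mean square is proportional to $1/Q$. His experiments reach high dimensions, and include a cubature on the Wiener space whose paths are hard to tell from random ones.

The value of the minimum is left open. Without it, one cannot say how much the optimization gains over random sampling, or whether it pays to optimize the weights or let them be negative. The known rates hold as $Q\to\infty$ in a fixed dimension. They say nothing about $200$ points in dimension $64$, nor about laws on a space of paths.

Theorem 3 gives the minimum, up to dimension-free constants, for all log-concave laws. This class contains all Gaussian measures and the uniform laws on all convex bodies. Section 2 states the theorem and its ingredients, and Section 3 applies it. The proofs are in the appendices.

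### 1.2 Relationship with the literature

#### 1.2.1 Energy distance quantization

On a sphere of fixed dimension, the sharp order of the error goes back to Beck [2]. Mak and Joseph [3] introduced the optimal points in statistics and proved a logarithmic gain over Monte Carlo in fixed dimension.

The closest result is that of Colasanto, Focardi, Fornasier and Mattesini [4]; see also the references in [5]. For an Ahlfors regular law of exponent $D$ with compact connected support, they show that the squared error has order $Q^{-1-r/D}$ for large $Q$. The constants depend on the law. Their upper bound comes from stratified sampling. With the usual subcube strata on $[0,1]^N$, this loses a factor of order $N^{r/2}$ against Corollary 11 below.

Integration with a single Gaussian kernel in infinitely many variables is studied in [6].

#### 1.2.2 Vector quantization

The classical theory is presented in [7]. For Gaussian processes, Luschgy and Pagès [8] relate the quantization error to Shannon's reverse water-filling formula. Our formula contains Shannon's term and a second term, which dominates in high dimension. The connection between slicing and the entropy of log-concave laws is developed in [9].

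#### 1.2.3 Origin of the tools

Wasilkowski [10] showed that integration gains a factor $Q^{-1/2}$ over linear approximation. Our rounding lemma adapts the walks of [11, 12, 13]; see [14] for positive weights in kernel quadrature. Expanding the Gaussian kernel cell by cell is the idea of the fast Gauss transform [15]. Our treatment of tails is in the spirit of Pierce's lemma [7].

Lower bounds for kernels that are squares come from [16]. Lemma 8 was suggested by strong subadditivity of the von Neumann entropy [17], although its proof is direct. The one deep input is the theorem of Klartag and Lehec [18], which builds on a bound of Guan [19]. It is not needed for Gaussian laws.

## 2 The optimal quantization error

### 2.1 Notations

Let $\mathcal X$ be a real separable Hilbert space.- The law $\mu$ has a finite second moment and is not a Dirac mass. We center it, and $Y$ denotes a random vector with this law.
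- The covariance eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, completed by zeros if the rank is finite.
- The coordinate $x_k$ is taken along the $k$-th eigenvector. The eigenvectors with $\lambda_k>0$ span a closed subspace that carries $\mu$, and we identify it with a subspace of $\ell^2$.
- The law is *log-concave* if all its finite-dimensional linear images are.

Fix $r\in\,]0,2[$ and $a\ge0$, and put $\gamma=r/2$. As in [1], for a signed measure $\nu$ of mass one,
$$
d(\nu,\mu)^2=-\frac12\iint\Big[(a^2+\|x-y\|^2)^{\gamma}-a^r\Big](\nu-\mu)(dx)\,(\nu-\mu)(dy).
$$
The energy distance is the case $a=0$. We write
$$
e_Q^{\pm}\le e_Q^{+}\le e_Q^{u}
$$
for the infimum of $d(\nu,\mu)$ over sums $\nu$ of $Q$ Dirac masses with total mass one. The weights are respectively real, nonnegative, or all equal to $1/Q$.

The constants $c,C>0$ are universal, and $c_r,C_r>0$ depend only on $r$. Their values may change from line to line.

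### 2.2 The resolution level

**Definition 1.** Put
$$
\Lambda(n)=\sum_{k>n}\lambda_k,\qquad \omega_m=\frac1m\sum_{j=0}^{m-1}\Lambda(2^jm)\quad(m\ge1).
$$
For $\theta>0$, put
$$
S(\theta)=\frac12\sum_k\log^+\frac{\lambda_k}{\theta},\qquad M(\theta)=\#\{m\ge1:\omega_m>\theta\}.
$$
The *resolution level* is
$$
\theta_Q=\min\{\theta>0:\ S(\theta)+M(\theta)\le\log Q\}.
$$

The sequence $\omega_m$ decreases to zero, so $\omega_m>\theta$ exactly when $m\le M(\theta)$. The function $S+M$ is nonincreasing and right-continuous. It vanishes for large $\theta$ and tends to infinity at $0$, so the minimum exists. The term $S$ is Shannon's.

**Lemma 2.**

1. We have $\theta_1\ge\Lambda(0)/2$, and $\theta_Q\ge(\lambda_1\cdots\lambda_k/Q^2)^{1/k}$ for every $k$.
2. For $n\le Q$,
$$
\theta_n\le\max\Big\{140\,\frac Qn\log\Big(\frac{eQ}{n}\Big)\,\theta_Q,\ \frac{\lambda_1}{n^2}\Big\}.
$$
In particular $\theta_n\le500\,\theta_{2n}$.
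3. For every $n$ there is $m\ge1$ such that $\theta=e^{23}\theta_n$ satisfies $\omega_m\le\theta$ and $S(\theta)+9m\le9+\log n$.

*Proof.* See Section B.1.

### 2.3 Main result

**Theorem 3.** For every $Q\ge1$ and $a\ge0$:

1. For any $\mu$,
$$
(e_Q^+)^2\le C_r\,\frac{\theta_Q^{\gamma}}{Q}.
$$
2. If $\mu$ is log-concave,
$$
(e_Q^\pm)^2\ge c_r\,e^{-Ca^2/\theta_Q}\,\frac{\theta_Q^{\gamma}}{Q}.
$$
3. If $\mu$ is log-concave,
$$
(e_Q^u)^2\le C_r\Big(\frac{\theta_Q^{\gamma}}{Q}+\mathbf 1_{r\ge1}\,\lambda_1^{\gamma}\,\frac{\log^3(eQ)}{Q^2}\Big).
$$

In particular, for log-concave $\mu$ and $a^2\le\theta_Q$,
$$
c_r\,\frac{\theta_Q^{r/2}}{Q}\ \le\ (e_Q^\pm)^2\ \le\ (e_Q^+)^2\ \le\ C_r\,\frac{\theta_Q^{r/2}}{Q}.
$$

*Proof.* See Section B.7.

**Remark 4.** Lemma 2 gives $\theta_Q\ge\sqrt{\lambda_1\lambda_2}/Q$. If $\lambda_2>0$, item 3 therefore implies
$$
(e_Q^u)^2\le C_r(\lambda_1/\lambda_2)^{r/4}\,\theta_Q^\gamma/Q.
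$$
Some correction is needed for uniform weights in dimension one; see Section B.9.

### 2.4 Ingredients of the upper bound

Appendix A constructs a map $\Phi$ into a Hilbert space $\mathcal H$ with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|^r$. Call a quadratic form $\mathcal E(x)=\sum_kc_kx_k^2$ *admissible* if the $c_k$ are bounded and nonnegative and $\mathbb E\,\mathcal E(Y)\le1$.

**Proposition 5 (linear approximation).** For every $n\ge1$ there are a subspace $V_n\subset\mathcal H$ with $\dim V_n<n$ and an admissible form $\mathcal E_n$ such that
$$
\operatorname{dist}(\Phi(x),V_n)^2\le C_r\,\theta_n^\gamma\,\big(1+\mathcal E_n(x)\big)\qquad\text{for all }x\in\ell^2.
$$

*Proof.* See Section B.2.

**Lemma 6 (rounding).** Let $u_1,\dots,u_J\in\mathcal H$, let $V$ be a subspace with $\dim V<n$, and let $w\in[0,1]^J$. There is a random $w'\in[0,1]^J$, with fewer than $2n$ coordinates in $]0,1[$, such that $\mathbb Ew'=w$, $\sum_iw_i'=\sum_iw_i$ and
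$$
\mathbb E\Big\|\sum_i(w_i'-w_i)u_i\Big\|^2\le2\sum_i\mathbb E(w_i'-w_i)^2\operatorname{dist}(u_i,V)^2.
$$

*Proof.* See Section B.3.

### 2.5 Ingredients of the lower bound

A *Gaussian feature map of precision at most $s_0$* is a map $\psi$ into a Hilbert space such that
$$
\langle\psi(x),\psi(y)\rangle=\exp\Big(-\sum_{k\le n}s_k(x_k-y_k)^2\Big)
$$
for some $n$ and some $s_k\in[0,s_0]$. Put
$$
\tau_Q(\psi)=\inf_{\dim V\le Q}\mathbb E\operatorname{dist}(\psi(Y),V)^2.
$$

**Lemma 7.** For every such map,
$$
(e_Q^\pm)^2\ge c_r\,e^{-4a^2s_0}\,s_0^{-\gamma}\,\tau_Q(\psi)^2/Q.
$$

*Proof.* See Section B.4.

For independent coordinates, $\tau_Q$ can be read from the spectrum of a tensor product. The next lemma replaces independence by conditioning. We write $vv^*$ for the rank-one operator associated with a vector $v$.

**Lemma 8 (chain rule).** Let $Z_0,\dots,Z_n$ be random vectors. Let $\psi_k=\psi_k(Z_k)$ be unit vectors in separable Hilbert spaces, and put
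$$
\psi=\psi_0\otimes\cdots\otimes\psi_n,\qquad T_k=\mathbb E[\psi_k\psi_k^*\mid Z_{<k}].
$$
Let $\beta_k\ge0$ be constants. Let $\Pi_k=\Pi_k(Z_{<k})$ be orthogonal projections that commute with $T_k$ and satisfy $\|\Pi_kT_k\|\le e^{-\beta_k}$. Given all the $Z_k$, let $B_k$ be independent Bernoulli variables with parameters $\|\Pi_k\psi_k\|^2$.

Then for every subspace $V$ with $\dim V\le Q$ and every real $z$,
$$
\big(\mathbb E\operatorname{dist}(\psi,V)^2\big)^{1/2}\ge\mathbb P\Big(\sum_k\beta_kB_k\ge z\Big)-\sqrt{Qe^{-z}}.
$$

*Proof.* See Section B.5.

**Proposition 9.** If $\mu$ is log-concave, there is a Gaussian feature map $\psi$ of precision at most $C/\theta_Q$ with $\tau_Q(\psi)\ge c$.

*Proof.* See Section B.6.

## 3 Further theoretical results

Throughout this section $a=0$.

### 3.1 Gaussian laws are the hardest to quantize

**Corollary 10.** Let $G$ be the Gaussian law with the same covariance as $\mu$. Then $e_Q^+(\mu)\le C_r\,e_Q^\pm(G)$ for all $Q$. If $\mu$ is log-concave, then also $e_Q^+(G)\le C_r\,e_Q^\pm(\mu)$.

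*Proof.* The two laws have the same $\theta_Q$. Apply Theorem 3. ∎

### 3.2 High-dimensional normal laws and convex bodies

**Corollary 11.** Let $\mu$ be log-concave on $\mathbb R^N$, $N\ge2$, with identity covariance. For each of the three kinds of weights, with constants that depend only on $r$,
$$
Q\,e_Q^2\asymp
\begin{cases}
N^{r/2}, & 1\le Q\le N,\\[1mm]
\Big(\dfrac{N}{\log Q}\,\log\dfrac{eN}{\log Q}\Big)^{r/2}, & N\le Q\le e^N,\\[3mm]
Q^{-r/N}, & Q\ge e^N.
\end{cases}
$$

*Proof.* See Section B.8.

For i.i.d. points, $Q\,\mathbb Ed^2\le N^{r/2}$. Thus, for fixed $k$, no quantizer with at most $N^k$ points gains more than a constant factor over random sampling. The cubature experiment of [1] quantizes the vector of Brownian increments, so it falls under this corollary.

### 3.3 Wiener space cubature

**Corollary 12.** Let $\mu$ be log-concave with $\lambda_k\asymp k^{-b}$, $b>1$. For $Q\ge2$ and each of the three kinds of weights,
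$$
e_Q^2\asymp Q^{-1}(\log Q)^{-br/2}.
$$
For the Wiener measure on $L^2[0,1]$ and $r=1$, this gives $e_Q\asymp(Q\log Q)^{-1/2}$.

*Proof.* See Section B.8.

In contrast, every K-means quantizer of the Wiener measure has an energy distance bounded below by a negative power of $\log Q$; see Section B.9.

## 4 Conclusions

For log-concave laws, the covariance spectrum determines the optimal energy distance up to constants that depend only on $r$. This also gives a quantitative answer, in this class, to the positivity question of [1]: negative weights gain at most a constant factor.

Our constants are far from sharp, and we do not identify an asymptotic constant in Corollary 12. We do not determine the error when $a^2\gg\theta_Q$. The results concern the global minimum, and do not show that the stochastic algorithm of [1] reaches it.

## A Appendix: Hilbert space embedding and log-concave laws

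Put $b_r=\gamma/(2\Gamma(1-\gamma))$ and $\|\eta\|_s^2=\iint e^{-s\|x-y\|^2}\eta(dx)\eta(dy)$. The classical identity
$$
(a^2+u)^\gamma-a^r=2b_r\int_0^\infty(1-e^{-su})\,e^{-a^2s}s^{-1-\gamma}\,ds
$$
and Fubini's theorem give
$$
d(\nu,\mu)^2=b_r\int_0^\infty\|\nu-\mu\|_s^2\,e^{-a^2s}s^{-1-\gamma}\,ds.\tag{1}
$$
In particular $d$ decreases with $a$.

Let $\mathcal F$ be the Hilbert space with an orthonormal basis $(E_\kappa)$ indexed by finitely supported multi-indices. For $x\in\ell^2$, set
$$
\phi_s(x)=e^{-s\|x\|^2}\sum_\kappa\frac{(2s)^{|\kappa|/2}x^\kappa}{\sqrt{\kappa!}}\,E_\kappa .
$$
Then $\langle\phi_s(x),\phi_s(y)\rangle=e^{-s\|x-y\|^2}$. The squared coefficients of $\phi_s(x)$ form the law of independent Poisson variables $\kappa_k$ with means $2sx_k^2$. Define
$$
\mathcal H=L^2\big(]0,\infty[,\ b_rs^{-1-\gamma}ds;\ \mathcal F\big),\qquad\Phi(x)(s)=\phi_s(x)-\phi_s(0).
$$
Then $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|^r$. When $a=0$, we have $d(\nu,\mu)=\|\int\Phi\,d(\nu-\mu)\|$.

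**Invariance.** For fixed $x$ and $\rho>0$, the families $\big(\Phi(x+\sqrt\rho\,z)-\Phi(x)\big)_z$ and $\big(\rho^{\gamma/2}\Phi(z)\big)_z$ have the same Gram matrix. A subspace that approximates one family can be projected on the closed span of that family, and then transported isometrically to the other. This increases neither its dimension nor the errors.

Marginals, conditional laws and convolutions of log-concave laws are log-concave. We also use three published facts.

- **(L1)** There is a universal $L\ge1$ such that every log-concave density $f$ on $\mathbb R^n$ satisfies $\|f\|_\infty\le L^n(\det\operatorname{Cov}f)^{-1/2}$. This is the slicing theorem [18]; see [20] for its equivalent forms.
- **(L2)** For log-concave $Y$, admissible $\mathcal E$ and $p\ge1$, we have $\|\mathcal E(Y)\|_{L^p}\le Cp^2$. This is Borell's inequality [20] for the seminorm $\sqrt{\mathcal E}$. It extends to infinite dimension by monotone convergence.
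- **(L3)** A symmetric log-concave real variable $\Xi$ satisfies $\mathbb E\,\Xi^4\le6(\mathbb E\,\Xi^2)^2$ [21].

## B Proofs and additional remarks

### B.1 Proof of Lemma 2

**Item 1.** We have $\theta_1=\max(\lambda_1,\Lambda(1))$ and $S(\theta)\ge\frac12\sum_{i\le k}\log(\lambda_i/\theta)$.

For the other items, separate the first four terms of $\omega_m$ to get $m\omega_m\le4\Lambda(m)+16m\,\omega_{16m}$. Moreover $\Lambda(m)\le15m\lambda_{m+1}+\Lambda(16m)$ and $\Lambda(16m)\le16m\,\omega_{16m}$. Hence
$$
\omega_m\le60\lambda_{m+1}+80\,\omega_{16m}.\tag{2}
$$

**Item 2.** Put $u=\log(Q/n)$, $M=M(\theta_Q)$ and $\theta'=140(1+u)e^u\theta_Q$. There are three cases.

- If $\lambda_2\ge e^u\theta_Q$, then $S(\theta')\le S(\theta_Q)-u$. Hence $\theta_n\le\theta'$.
- If $\lambda_2<e^u\theta_Q$ and $M\ge2u$, apply (2) with $m=1+\lfloor M/16\rfloor$. It gives $\omega_m\le\theta'$, so $M(\theta')\le M/16\le M-u$. Again $\theta_n\le\theta'$.
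- If $\lambda_2<e^u\theta_Q$ and $M<2u$, then
$$
\omega_1=\Lambda(1)\le M\lambda_2+(M+1)\,\omega_{M+1}\le(4u+1)e^u\theta_Q\le\theta'.
$$
So $S(\theta)+M(\theta)=\frac12\log^+(\lambda_1/\theta)$ for $\theta\ge\theta'$, and $\theta_n\le\max(\theta',\lambda_1/n^2)$.

The doubling inequality follows from $280\log(2e)<500$ and $\lambda_1/n^2\le4\theta_{2n}$.

**Item 3.** Put
$$
M=M(\theta_n),\qquad K=\#\{k:\lambda_k>e^{18}\theta_n\},\qquad m=\max(K,\,1+\lfloor M/16\rfloor).
$$
By (2), $\omega_m\le(60e^{18}+80)\theta_n\le\theta$. Also $S(\theta)\le S(\theta_n)-9K$ and $9m\le9K+9+M$. Add these two inequalities. ∎

### B.2 Proof of Proposition 5

For $m\ge1$ and $j\ge1$, let $I_j=\{k:2^{j-1}m<k\le2^jm\}$. Put $g_k=1$ for $k\le m$ and $g_k=j$ for $k\in I_j$. With $\bar g_k=\min(g_k,m)$,
$$
\sum_{k>m}\bar g_k\lambda_k=m\,\omega_m.\tag{3}
$$

**Step 1: one cell.** We claim that there is a subspace $W$ with $\dim W\le e^{5m}-1$ such that
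$$
\operatorname{dist}(\Phi(z),W)^2\le C_r\quad\text{whenever}\quad\sum_k\bar g_kz_k^2\le3m.\tag{4}
$$

Let $\mathcal K=\{\kappa:\sum_kg_k\kappa_k\le m\}$. Since $\sum_ke^{-2g_k}\le m/2$,
$$
|\mathcal K|\le e^{2m}\prod_k(1-e^{-2g_k})^{-1}\le e^{3m}.
$$
Let $P$ project on the span of the $E_\kappa$ with $\kappa\in\mathcal K$. If $\kappa\notin\mathcal K$, then $\sum_k\bar g_k\kappa_k\ge m$. Markov's inequality for the Poisson variables of Appendix A gives
$$
\|\phi_s(z)-P\phi_s(z)\|^2\le\frac{2s}m\sum_k\bar g_kz_k^2\le6s.
$$

Put $i=\lceil\|z\|^2\rceil\in\{0,\dots,3m\}$ and
$$
\Psi(z)(s)=\mathbf 1_{s\le1}\big[e^{-s(i-\|z\|^2)}P\phi_s(z)-\phi_s(0)\big].
$$
This vector lies in the span $W$ of the elements
$$
\mathbf 1_{s\le1}(e^{-si}-1)E_0,\qquad\mathbf 1_{s\le1}e^{-si}s^{|\kappa|/2}E_\kappa\qquad(0\le i\le3m,\ \kappa\in\mathcal K\setminus\{0\}),
$$
which belong to $\mathcal H$ because $\gamma<1$. Thus $\dim W\le(3m+1)e^{3m}\le e^{5m}-1$.

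The squared error $\|\Phi(z)(s)-\Psi(z)(s)\|^2$ is at most $6s+s^2$ for $s\le1$, and at most $2$ for $s>1$. Integrating against $b_rs^{-1-\gamma}ds$ proves (4).

**Step 2: one ellipsoid.** Given $n$, take $m$ and $\theta$ from item 3 of Lemma 2. By (3), the form
$$
\mathcal D_n(x)=\frac1{2m}\Big(\sum_{k\le m}\frac{x_k^2}{\max(\lambda_k,\theta)}+\sum_{k>m}\frac{\bar g_kx_k^2}{\theta}\Big)
$$
is admissible.

Suppose $\mathcal D_n(x)\le1$. Write $x=\sqrt\theta\,(y+z)$, where $y\in\mathbb Z^m$ is obtained by rounding the first $m$ coordinates of $x/\sqrt\theta$ toward zero. Then $z$ satisfies the condition in (4). With $t_k=\max(\lambda_k/\theta,1)$, we also have $\sum_{k\le m}y_k^2/t_k\le2m$. The number of such $y$ is at most
$$
e^{2m}\prod_{k\le m}\sum_{i\in\mathbb Z}e^{-i^2/t_k}\le e^{2m}\prod_{k\le m}\big(1+\sqrt{\pi t_k}\big)\le e^{4m+S(\theta)}.
$$

For each $y$, take the vector $\Phi(\sqrt\theta\,y)$ and the copy of $W$ given by invariance. The total dimension is at most $e^{9m+S(\theta)}\le e^9n$. Applying invariance once more, we obtain for every $\rho\ge1$ a subspace $W_{n,\rho}$ with
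$$
\dim W_{n,\rho}\le e^9n,\qquad\operatorname{dist}(\Phi(x),W_{n,\rho})^2\le C_r(\rho\,\theta_n)^\gamma\quad\text{if }\mathcal D_n(x)\le\rho.\tag{5}
$$

**Step 3: the tails.** Define $\rho>1$ by $(500\rho)^\gamma=\rho/2$. Fix $\ell\ge0$ and write $\theta=\theta_{2^\ell}$. For $0\le i\le\ell$, put $F_i=\mathcal D_{2^{\ell-i}}$. Let $F_*(x)=\|x\|^2/\Lambda(0)$, which is admissible. The space
$$
V=\sum_{i=0}^{\ell}W_{2^{\ell-i},\,\rho^i}
$$
has dimension at most $2e^92^\ell<2^{\ell+14}$.

Given $x$, let $i$ be the first index with $F_i(x)\le\rho^i$. By (5) and doubling,
$$
\operatorname{dist}(\Phi(x),V)^2\le C_r\,\theta^\gamma(\rho/2)^i.
$$
When $i\ge1$, the last factor is at most $\rho\,2^{-i}F_{i-1}(x)$.

If there is no such index, then $500^{\ell\gamma}\le\rho^{\ell(1-\gamma)}\le F_\ell(x)^{1-\gamma}$. Since $\Lambda(0)\le2\cdot500^\ell\theta$, we get
$$
\|\Phi(x)\|^2=\big(\Lambda(0)F_*(x)\big)^\gamma\le2\theta^\gamma F_\ell(x)^{1-\gamma}F_*(x)^\gamma\le2\theta^\gamma\big(F_\ell(x)+F_*(x)\big).
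$$
In all cases $\operatorname{dist}(\Phi(x),V)^2\le C_r\theta^\gamma(1+\mathcal E(x))$, with the admissible form
$$
\mathcal E=\frac13\Big(F_*+F_\ell+\sum_{i=1}^\ell2^{-i}F_{i-1}\Big).
$$

If $n\ge2^{14}$, choose $\ell$ with $2^{\ell+14}\le n<2^{\ell+15}$, so that $\theta\le500^{15}\theta_n$. If $n<2^{14}$, take $V_n=\{0\}$ and $\mathcal E_n=F_*$, and use $\Lambda(0)\le2\cdot500^{14}\theta_n$. ∎

### B.3 Proof of Lemma 6

Write $u_i=P_Vu_i+\sigma_iv_i$, with $\sigma_i=\operatorname{dist}(u_i,V)$ and $\|v_i\|\le1$. Let $F$ be the set of coordinates of the current vector that lie in $]0,1[$, and suppose $|F|\ge2n$.

The Gram matrix of $(v_i)_{i\in F}$ has trace at most $|F|$. So fewer than $|F|/2$ of its eigenvalues exceed $2$. We require of $y\in\mathbb R^F$ that $(\sigma_iy_i)_i$ be orthogonal to the corresponding eigenvectors, and that
$$
\sum_iy_i=0,\qquad\sum_iy_iP_Vu_i=0.
$$
These are fewer than $|F|/2+n\le|F|$ linear conditions. A solution $y\ne0$ exists, and it satisfies
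$$
\Big\|\sum_iy_iu_i\Big\|^2\le2\sum_iy_i^2\sigma_i^2.\tag{6}
$$

The line through the current vector in direction $y$ meets $[0,1]^J$ in a segment. Move to one of its endpoints, with the probabilities that preserve the mean. At least one coordinate leaves $F$. After finitely many moves, $|F|<2n$. The moves are martingale increments, hence orthogonal, and each satisfies (6). Summing over them proves the lemma. ∎

### B.4 Proof of Lemma 7

Let $\nu$ have mass one and at most $Q$ atoms, and let $s\ge2s_0$. The quadratic form $\frac s2\|x\|^2-\sum_ks_kx_k^2$ is nonnegative, so the associated Gaussian kernel has a feature map $\chi$ of unit norm. Then $f=\psi\otimes\chi$ satisfies $\langle f(x),f(y)\rangle^2=e^{-s\|x-y\|^2}$. Therefore
$$
\|\nu-\mu\|_s=\|U\|_{HS},\qquad U=\int f(x)f(x)^*\,(\nu-\mu)(dx).
$$

Let $P$ project on the span of the $f(x)$ over the atoms $x$ of $\nu$. Let $V$ be the span of the corresponding $\psi(x)$. Since $P\le P_V\otimes I$,
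$$
\sqrt Q\,\|U\|_{HS}\ge\operatorname{tr}(PU)=1-\mathbb E\|Pf(Y)\|^2\ge1-\mathbb E\|P_V\psi(Y)\|^2\ge\tau_Q(\psi).
$$
Insert this in (1) and integrate over $[2s_0,4s_0]$. ∎

### B.5 Proof of Lemma 8

Complexify the spaces and let $P$ project on $V$. Consider the random operator $H=\sum_k\beta_k\Pi_k$, where $\Pi_k$ acts on the $k$-th factor. For real $\zeta$, put
$$
\psi^\zeta=e^{(1/2+\mathrm i\zeta)H}\psi=\bigotimes_ke^{(1/2+\mathrm i\zeta)\beta_k\Pi_k}\psi_k .
$$
The $k$-th factor depends only on $Z_{\le k}$. Its second moment operator given $Z_{<k}$ is $e^{\beta_k\Pi_k}T_k\le I$. Integrating out $Z_n,Z_{n-1},\dots,Z_0$ in this order gives $\mathbb E\,\psi^\zeta(\psi^\zeta)^*\le I$. Hence $\mathbb E\|P\psi^\zeta\|^2\le Q$.

Let $\mathcal C$ be the Cauchy law with characteristic function $e^{-|u|/2}$. Then
$$
F(u):=\min(1,e^{u-z})=\int e^{(1/2+\mathrm i\zeta)(u-z)}\,\mathcal C(d\zeta).
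$$
By Jensen's inequality, $\mathbb E\|PF(H)\psi\|^2\le Qe^{-z}$.

Given the $Z_k$, the spectral measure of $H$ at $\psi$ is the law of $\sum_k\beta_kB_k$. Since $\mathbf 1_{[z,\infty[}\le F\le1$,
$$
\mathbb P\Big(\sum_k\beta_kB_k\ge z\Big)\le\mathbb E\langle F(H)\psi,\psi\rangle\le\mathbb E\|PF(H)\psi\|+\mathbb E\|\psi-P\psi\|.
$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### B.6 Proof of Proposition 9

We fix the following universal constants, in this order:
$$
C_0=\log(2\pi eL^2),\qquad\varepsilon=e^{-8(C_0+1)},\qquad p_0=\frac{\varepsilon^4}{400},\qquad z_0=\log\frac4{p_0^2},
$$
$$
A=\max\Big\{\pi L^2,\ \frac{128(1+z_0)}{\varepsilon}\Big\},\qquad\varepsilon'=\Big(\frac{\varepsilon}{24A}\Big)^2.
$$
Put $\theta=\theta_Q/2$, $S=S(\theta)$, $K=\#\{k:\lambda_k>\theta\}$ and $m=\max(K,M(\theta))$. The definition of $\theta_Q$ gives $S+M(\theta)>\log Q$. Hence $m\ge1$ and
$$
Q<e^{S+m}.\tag{7}
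$$

We first record a bound on the first $n$ coordinates, for $\lambda_n>0$. Let $\psi$ be a Gaussian feature map with $s_1=\dots=s_n=s$. The operator $\mathbb E\,\psi(Y)\psi(Y)^*$ has the same norm as the integral operator with kernel $\langle\psi(x),\psi(y)\rangle$ on $L^2(\mu)$. Schur's test and (L1) give
$$
\|\mathbb E\,\psi(Y)\psi(Y)^*\|\le\prod_{k\le n}\Big(\frac{\pi L^2}{s\lambda_k}\Big)^{1/2}.\tag{8}
$$

**Case 1: $\lambda_m\ge\varepsilon'\theta$.** Since $K\le m$, we have $\prod_{k\le m}(\lambda_k/\theta)^{1/2}\ge e^S(\varepsilon')^{m/2}$. Take $n=m$ and $s=\pi L^2e^4/(\varepsilon'\theta)$. By (7), the norm in (8) is at most $e^{-S-2m}\le1/(eQ)$. Hence $\tau_Q(\psi)\ge1-1/e$.

**Case 2: $\lambda_m<\varepsilon'\theta$.** Then $K<m=M(\theta)$, so $\omega_m>\theta$. We use the blocks $I_j$ of Section B.2.

*Choice of the precisions.* By (3),
$$
m\theta<m\lambda_m+\sum_{j\ge1}2^jm\,\min(j+1,m)\,\lambda_{2^jm}.
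$$
It follows that $\sum_{j\ge1}2^j\min(j,m)\,\lambda_{2^jm}>\theta/4$. Set
$$
s_0=\frac A\theta,\qquad t_j=\min\Big\{s_0\lambda_{2^jm},\ \frac{\varepsilon}{24}\,2^{-j/2}\Big\}.
$$
We claim that $\sum_j2^j\min(j,m)\,t_j>A/4$. This is clear if the first entry always gives the minimum. Otherwise, for some $j$, we have $t_j=\frac\varepsilon{24}2^{-j/2}<A\varepsilon'$. For that $j$, $2^jt_j=(\varepsilon/24)^2/t_j>A$.

Choose $j_*$ with $t_{j_*}>0$ such that the partial sum up to $j_*$ is at least $A/4$. Put $n=2^{j_*}m$, so that $\lambda_n>0$. Take $s_k=s_0$ for $k\le K$ and $s_k=0$ for $K<k\le m$. For $k\in I_j$ with $j\le j_*$, take
$$
s_k=t_j/\lambda_k\le s_0,\qquad\beta_k=\tfrac14\min(j,m).
$$
Then
$$
W:=\sum_{j\le j_*}\sum_{k\in I_j}\beta_kt_j\ \ge\ \frac{Am}{32}\ \ge\ m.\tag{9}
$$

*Conditional variances.* For $k\le n$, put $v_k=\operatorname{Var}(Y_k\mid Y_{<k})/\lambda_k$. Thus $\mathbb Ev_k\le1$.

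For $l\le n$, (L1) shows that the differential entropy of $(Y_1,\dots,Y_l)$ is at least $\frac12\sum_{k\le l}\log(\lambda_k/L^2)$. By the chain rule for entropy and the Gaussian upper bound, it is at most $\frac12\sum_{k\le l}\mathbb E\log(2\pi e\lambda_kv_k)$. So $\sum_{k\le l}\mathbb E\log v_k\ge-C_0l$. Since $\mathbb E\log^+v_k\le1$,
$$
\sum_{k\le l}\mathbb E\log^-v_k\le(C_0+1)\,l.
$$
Let $G_k=\{\varepsilon\le v_k\le1/\varepsilon\}$. Markov's inequality gives $\sum_{k\le l}\mathbb P(G_k^c)\le l/8+\varepsilon l\le l/4$. Taking $l=2^jm=2|I_j|$, we obtain
$$
\sum_{k\in I_j}\mathbb P(G_k)\ge|I_j|/2.\tag{10}
$$

*The projections.* We apply Lemma 8 to the vector $(Y_1,\dots,Y_m)$, followed by $Y_{m+1},\dots,Y_n$. Each carries the Gaussian feature map with the precisions chosen above.

For the first factor, take $\Pi=I$ and $\beta=S$. This is allowed by (8) applied to the first $K$ coordinates, since $A\ge\pi L^2$. If $K=0$, then $S=0$ and there is nothing to check.

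Now let $k\in I_j$, and work conditionally on $Y_{<k}$ on the event $G_k$. Put $u=t_jv_k\le2^{-j/2}/24$. Let $\Xi$ be the difference of two conditionally independent copies of $Y_k$. Then $s_k\mathbb E\,\Xi^2=2u$ and $\operatorname{tr}T_k^2=\mathbb Ee^{-2s_k\Xi^2}$. By (L3),
$$
1-4u\le\operatorname{tr}T_k^2\le1-4u+48u^2\le1-2u.
$$
As $T_k$ has trace one, $\operatorname{tr}T_k^2\le\|T_k\|\le(\operatorname{tr}T_k^2)^{1/2}$. Therefore
$$
u\le1-\|T_k\|\le4u\le e^{-\beta_k}/6.
$$

On $G_k$, let $\Pi_k=\mathbf 1_{[0,1/2]}(T_k)$, the projection on the orthogonal complement of the top eigenvector. Off $G_k$, let $\Pi_k=0$. The hypotheses of Lemma 8 hold. Moreover $\rho_k=\operatorname{tr}(\Pi_kT_k)$ satisfies
$$
\varepsilon t_j\mathbf 1_{G_k}\le\rho_k\le4t_j/\varepsilon,\qquad\rho_k=\mathbb E[B_k\mid Y_{<k},B_{<k}].
$$

*Conclusion.* Let $X=\sum_{m<k\le n}\beta_kB_k$. By (10), $\mathbb EX\ge\varepsilon W/2$. The sum $\sum_k\beta_k\rho_k$ is at most $4W/\varepsilon$. The martingale sum $\sum_k\beta_k(B_k-\rho_k)$ has variance at most
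$$
\frac m4\cdot\frac{4W}\varepsilon\le\Big(\frac W\varepsilon\Big)^2.
$$
So $\|X\|_{L^2}\le5W/\varepsilon$. The Paley–Zygmund inequality yields $\mathbb P(X\ge\varepsilon W/4)\ge p_0$.

By (9) and the choice of $A$, we have $\varepsilon W/4\ge m+z_0$. Apply Lemma 8 with $z=S+m+z_0$, and use (7):
$$
\tau_Q(\psi)^{1/2}\ge p_0-e^{-z_0/2}=p_0/2.\qquad∎
$$

### B.7 Proof of Theorem 3

**Item 2** follows from Lemma 7 and Proposition 9.

For the other items we may take $a=0$, by (1). Let $\mu_J$ be the empirical law of i.i.d. points $Y^1,\dots,Y^J$ drawn from $\mu$, with $J\ge Q$. Then $\mathbb E\,d(\mu_J,\mu)^2\le\mathbb E\|Y\|^r/J$. So it suffices to quantize $\mu_J$ with an expected error bound independent of $J$, and to let $J\to\infty$. Put $u_i=\Phi(Y^i)$ and $\sigma_n(x)=\operatorname{dist}(\Phi(x),V_n)$.

**Item 1.** For $Q\le2$, one random point gives $\mathbb Ed^2\le\Lambda(0)^\gamma\le C_r\theta_Q^\gamma$.

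For $Q\ge3$, apply Lemma 6 with $n=\lfloor Q/3\rfloor$, the space $V_n$ and $w_i=n/J$. The probability measure $\nu=\frac1n\sum_iw_i'\delta_{Y^i}$ has at most $3n$ atoms. Since $\mathbb E(w_i'-w_i)^2\le w_i$, Proposition 5 gives
$$
\mathbb E\,d(\nu,\mu_J)^2\le\frac2n\,\mathbb E\,\sigma_n(Y)^2\le C_r\frac{\theta_n^\gamma}{n}.
$$
As $Q\le8n$, doubling concludes.

**Item 3.** Let $2^\ell\le Q<2^{\ell+1}$. Start from $w_i=Q/J$, and apply Lemma 6 successively with $V_n$ for $n=2^\ell,2^{\ell-1},\dots,1$. At the end at most one coordinate is fractional. The sum is the integer $Q$, so none is. We obtain a uniformly weighted quantizer $\nu$ with $Q$ points.

Given the sample, let $\Delta_{i,n}$ be the mean square of the move of coordinate $i$ at stage $n$. The martingale property gives $\Delta_{i,n}\le Q/J$. We also have $\sum_i\Delta_{i,n}\le4n$. Indeed, this sum is at most $Q$ at the first stage, and fewer than $4n$ coordinates can move at a later stage.

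Put $p_n=\log(eQ/n)$. By orthogonality of the stages and Hölder's inequality, given the sample,
$$
Q^2\,\mathbb E\,d(\nu,\mu_J)^2\le2\sum_n\sum_i\Delta_{i,n}\,\sigma_n(Y^i)^2\le2\sum_n(4n)^{1-1/p_n}\Big(\frac QJ\sum_i\sigma_n(Y^i)^{2p_n}\Big)^{1/p_n}.
$$
Now average over the sample. Jensen's inequality, the bound $(Q/n)^{1/p_n}\le e$, Proposition 5 and (L2) give the first inequality below. Item 2 of Lemma 2 gives the second:
$$
Q^2(e_Q^u)^2\le C_r\sum_nn\,p_n^2\,\theta_n^\gamma\le C_r\,Q\,\theta_Q^\gamma\sum_n\Big(\frac nQ\Big)^{1-\gamma}p_n^3+C_r\,\lambda_1^\gamma\sum_nn^{1-r}p_n^2.
$$
The sums run over powers of two not exceeding $Q$. The first sum on the right is at most $C_r$. If $r\ge1$, the second is at most $C\log^3(eQ)$. If $r<1$, it is at most $C_rQ^{1-r}$, and $\lambda_1^\gamma Q^{-r}\le\theta_Q^\gamma$ by item 1 of Lemma 2. ∎

### B.8 Proof of Corollaries 11 and 12

By Theorem 3 and Remark 4, it suffices to estimate $\theta_Q$.

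For Corollary 11, $S(\theta)=\frac N2\log^+(1/\theta)$ and $M(\theta)<N$. If $Q\ge e^N$, this gives $Q^{-2/N}\le\theta_Q\le e^2Q^{-2/N}$.

If $Q\le e^N$, put $m=\lfloor\log Q\rfloor+1$. Then $\max(\omega_m,e^{-2})\le\theta_Q\le\max(\omega_m,1)$. Each term $\Lambda(2^jm)$ is at most $N$. It vanishes when $2^jm\ge N$, and is at least $N/2$ when $2^jm\le N/2$. Hence
$$
\theta_Q\asymp\frac Nm\min\Big\{m,\ 1+\log^+\frac Nm\Big\},
$$
which gives the first two regimes.

For Corollary 12, $\Lambda(n)\asymp n^{1-b}$ and $\omega_m\asymp m^{-b}$. So $S(\theta)\asymp M(\theta)\asymp\theta^{-1/b}$ as $\theta\to0$, and $\theta_Q\asymp(\log Q)^{-b}$. The Wiener measure has $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$. ∎

### B.9 Remarks on the hypotheses and on K-means

**The Huber parameter.** Let $\gamma<\gamma'<1$. Insert $e^{-a^2s}\le(a^2s)^{\gamma-\gamma'}$ in (1), and apply item 1 of Theorem 3 with exponent $2\gamma'$. This gives
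$$
(e_Q^+)^2\le C_{\gamma,\gamma'}\,(\theta_Q/a^2)^{\gamma'-\gamma}\,\theta_Q^\gamma/Q.
$$
So the two-sided formula fails when $a^2/\theta_Q\to\infty$. The smoothing starts to change the order of the error at $a\asymp\sqrt{\theta_Q}$.

**Uniform weights in dimension one.** Take $r=1$, $a=0$, and let $F$ be the standard normal distribution function. Here $d^2$ is the squared $L^2$ distance between distribution functions, so
$$
Q^2(e_Q^u)^2\ge\int_{\mathbb R}\operatorname{dist}(QF(x),\mathbb Z)^2\,dx.
$$
On any bounded interval, the integral tends to one twelfth of the length. Hence $Q^2(e_Q^u)^2\to\infty$, whereas $\theta_Q^{1/2}/Q=Q^{-2}$.

**The lower bound implies the slicing theorem.** Let $a=0$, and let $\mu$ be uniform on a convex body of volume $v$ in $\mathbb R^N$, with identity covariance. For small $\theta$, the body is covered by at most $2v\theta^{-N/2}$ cubes of side $\sqrt\theta$.

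Apply (4) with $m=N$ in each cube, and then round as in Section B.7. We get $Q(e_Q^+)^2\le C_r\theta^\gamma$ for some $Q\le9e^{5N}v\,\theta^{-N/2}$. Item 2 of Theorem 3 and $\theta_Q\ge Q^{-2/N}$ then force $v^{1/N}\ge c_r$. This is the slicing theorem for convex bodies.

**K-means.** Let $a=0$. Let $\widehat Y$ take at most $Q$ values and satisfy the centroid condition $\widehat Y=\mathbb E[Y\mid\widehat Y]$. Denote its law by $\nu$ and its distortion by $\Delta=\mathbb E\|Y\|^2-\mathbb E\|\widehat Y\|^2$. Then
$$
\|\nu-\mu\|_s\ge\int e^{-s\|x\|^2}(\nu-\mu)(dx)\ge s\Delta-\tfrac12s^2\,\mathbb E\|Y\|^4.
$$
For the Wiener measure and $Q\ge2$, we have $\Delta\ge c/\log Q$ by [8]. Integrating (1) over $s\le\Delta/\mathbb E\|Y\|^4$ gives
$$
d(\nu,\mu)^2\ge c_r(\log Q)^{\gamma-4}.
$$
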